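\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ImH}{\operatorname{Im}\mathbb{H}}
\newcommand{\head}[1]{\par\vspace{2ex}\noindent\textbf{#1}}
\allowdisplaybreaks
\begin{document}

\begin{frontmatter}
\title{Sharp storage capacity of quaternion-valued memristor-based neural networks with bilateral coefficients for isotropic random patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of patterns that a quaternion-valued memristor-based neural network with bilateral coefficients and mixed delays can hold as exact equilibria is determined to leading order. The network has $n$ neurons, no self-connections and proportional activation functions. The pattern entries are independent with a common density, and their activations are bounded, centered and isotropic. With $k\le3$ bilateral terms per connection and $s\le2$ memristor states, the threshold is $sk(8-k)n/4$ for full quaternion patterns and $s\min\{k(8-k)/4,3\}n$ for pure quaternion (color) patterns. One bilateral term therefore gives $7n/4$ patterns per state, against at most $n$ for unilateral coefficients. The storage equations are nonconvex. They are solved by combining the vanishing mean curvature of the set of weights with a uniform random matrix estimate. For full quaternion patterns, at every fixed load below the threshold, the training error has no spurious local minimum with high probability. Finally, examples exhibit stable memories and show that isotropy cannot simply be omitted.
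\end{abstract}
\end{frontmatter}

\section{Introduction}

Quaternion-valued neural networks treat the channels of a color pixel as a single state. One of their main uses is associative memory, in which prescribed patterns are made equilibria of the network \cite{INM,CSL,VL}. The basic figure of merit is the storage capacity, that is, the number of patterns that $n$ neurons can hold.

Since quaternions do not commute, a connection can act by $\bm x\mapsto\bm{axb}$ and not only by $\bm x\mapsto\bm{ax}$. Zhang, Yang, Kou and Liu \cite{ZYKL} formulated quaternion-valued memristor-based neural networks (QVMNNs) with such bilateral coefficients and with mixed delays. They found this model hard to treat directly, and carried out both their synchronization analysis and their color image memory in the unilateral case. This leaves open what the second coefficient is worth. Can a bilateral network do something that a unilateral one cannot, and by how much?

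For unilateral weights, storage is a linear problem. The projection rule \cite{PGD,KS} and its quaternion form \cite{INM,VL} store about $n$ linearly independent patterns. Kobayashi related networks with left weights to networks with right weights \cite{K26}, and improved noise tolerance by using both orders of multiplication in one network \cite{K15,K21}. These models remain linear in their weights. The recurrent projection networks of \cite{VL} go beyond $n$ patterns by adding a hidden neuron for each pattern. As far as we know, the capacity of the bilateral model has not been determined.

A bilateral term has seven real parameters, and a pattern imposes four real equations on each neuron. Counting therefore gives the upper bound $7n/4$. However, the equations are bilinear and must be solved over the reals, where counting does not give existence. In Example 2 the count is unchanged and the capacity is arbitrarily close to $n$, or lower. The closest existence results concern independent, rotationally invariant Gaussian equations on a sphere. Subag \cite{Su} proved solvability up to the parameter count when constant and linear terms are absent. Montanari and Subag \cite{MS} showed that in general solutions can disappear earlier, and studied an algorithmic threshold that can be lower still. The storage equations are neither Gaussian nor rotationally invariant, and the four equations of a pattern share the same data.

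Our results hold for networks without self-connections whose activation functions are proportional, and for independent pattern entries with a common density whose activations are bounded, centered and isotropic. The contributions are the following.

\begin{itemize}
\item The capacity is $(\kappa+o(1))n$, with $\kappa$ as in the table (Theorem 3.3). Two memristor states double every entry. The complete model of \cite{ZYKL} thus has $\kappa=15/2$ for full quaternion patterns and $\kappa=6$ for color patterns, while its unilateral version has $\kappa\le2$.
\begin{center}
\begin{tabular}{l|cccc}
\hline
 & unilateral & one term & two terms & three terms\\ \hline
full quaternion patterns & $\le1$ & $7/4$ & $3$ & $15/4$\\
color patterns & $\le1$ & $7/4$ & $3$ & $3$\\ \hline
\end{tabular}
\end{center}

\item For full quaternion patterns and every fixed load below $\kappa$, with high probability every local minimum of the training error over the admissible connection maps is an exact solution. With a generic small regularization, gradient flow on the coefficients reaches a small error from almost every starting point (Theorem 3.1).

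\item The method is geometric. The admissible connection maps form a cone with zero mean curvature. We show that the kernel of the linearized storage equations carries a random vector that is nearly isotropic at almost every connection, simultaneously for all choices of tangent directions satisfying one matrix inequality (Lemma 2.4). Averaging the second-order optimality condition over this vector cancels the curvature and bounds the error (Lemma 2.6).
\end{itemize}

Several ingredients come from elsewhere. Minimality of determinantal varieties is due to Tkachev \cite{Tk} for the determinant hypersurface, and is proved for all ranks by Kozhasov \cite{Ko}. Taking the trace of a Hessian is the usual maximum principle on minimal submanifolds. The proof of Lemma 2.4 uses the resolvent method for deterministic equivalents \cite{HLN} and convex concentration as in \cite{GZ}. The use of a generic perturbation is in the spirit of \cite{BVB}. The random walk in Theorem 3.2 is related to those of Lovett and Meka \cite{LM} and Klartag \cite{Kl}.

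Section 2 gives the model, the assumptions and the lemmas. Section 3 proves the main results, Section 4 contains three examples, and Section 5 concludes.

\head{Notations:} We identify the quaternions $\HH$ with $\R^4$ and the pure quaternions $\ImH$ with $\R^3$. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean (Frobenius) product and norm of vectors, matrices and tuples of matrices. The operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. Positive constants $c,C$ may change from line to line, and never depend on $n$ or on the number $P$ of patterns. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-\exp(-cn)$ for all large $n$.

\section{Model Formulation and Preliminaries}

\subsection{Quaternion Algebra and Bilateral Maps}

Define a linear map $\Psi:\R^{4\times4}\to\R^{4\times4}$ by $\Psi(\bm a\bm b^T)\bm x=\bm{axb}$. As $\bm a,\bm b$ range over the unit quaternions, $\Psi(\bm a\bm b^T)$ ranges over $SO(4)$. The identity $\sum_{\bm u\in\{1,\bm i,\bm j,\bm k\}}\bar{\bm u}\bm a\bm u=4\operatorname{Re}\bm a$ gives $\tr\Psi(\bm a\bm b^T)=4\operatorname{Re}\bm a\operatorname{Re}\bm b$, and hence
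\[
\langle\Psi(\bm a\bm b^T),\Psi(\bm a'\bm b'^T)\rangle=4\langle\bm a,\bm a'\rangle\langle\bm b,\bm b'\rangle .
\]
Thus $\Psi/2$ is an isometry.

\head{Definition 2.1.} For $k=1,2,3$, let $\cC_k=\{\Psi(M):\operatorname{rank}M\le k\}$ be the set of sums of $k$ bilateral maps. Its regular part, where the rank equals $k$, is a manifold of dimension $m=k(8-k)$. Let $\cC_{\rm Im}\subset\R^{4\times3}$ be the set of restrictions to $\ImH$ of the elements of $\cC_1$. It consists of the multiples of matrices with orthonormal columns. Its regular part $\cC_{\rm Im}\setminus\{0\}$ has dimension $m=7$.

\vspace{1ex}
Let $\cC\subset\R^{4\times e}$ be one of these four closed cones, and $\cC^\circ$ its regular part. The remaining points are called singular. They form finitely many manifolds of dimension less than $m$. For $X\in\cC^\circ$, a normal vector $N$ at $X$, and $V$ in the tangent space $T_X$, put
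\[
S_{X,N}(V)=\langle N,X''(0)\rangle,\qquad B(X)=\sum_{i=1}^mE_iE_i^T\in\R^{4\times4}.
\]
Here $X(\cdot)$ is any curve in $\cC^\circ$ with $X(0)=X$ and $X'(0)=V$, and $(E_i)$ is any orthonormal basis of $T_X$. The quadratic form $S_{X,N}$ is the second fundamental form in the direction $N$. Note that $X\in T_X$ and $\tr B(X)=m$.

\head{Lemma 2.1.} The following statements hold.

(1) $\tr S_{X,N}=0$ and $|N|\le2|X|\,\|S_{X,N}\|$.

(2) If a smooth function has a local minimum on $\cC$ at a singular point, its gradient vanishes there.

(3) For $\cC=\cC_k$, one has $B(X)=\frac m4I$.

(4) Every real $4\times3$ matrix is a sum of two elements of $\cC_{\rm Im}$.

\head{Proof.} For $\cC_k$ we use the isometry $\Psi/2$ and work with matrices of rank $k$. Write $X=\sum_{i\le k}\sigma_iu_iv_i^T$ and $N=\sum_{j>k}\nu_ju_jv_j^T$, where $(u_i)$ and $(v_i)$ are orthonormal bases. In these bases the nearby matrices of rank $k$ are given by the block relation $X_{22}=X_{21}X_{11}^{-1}X_{12}$. Therefore
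\[
S_{X,N}(V)=2\sum_{i\le k<j}\frac{\nu_j}{\sigma_i}V_{ji}V_{ij}.
\]
This form is traceless, and its norm is $\max|\nu_j|/\min\sigma_i\ge|N|/(\sqrt3|X|)$. The matrices $u_iv_j^T$ with $\min(i,j)\le k$ are an orthonormal tangent basis. The map $\Psi/2$ sends each of them to one half of an orthogonal matrix, which proves (3). If $X$ has rank less than $k$, every line $X+\R uv^T$ lies in the cone, which proves (2).

For $\cC_{\rm Im}$ we may rotate so that $X=r\binom{I_3}{0}$ with $r>0$. Then $V=\binom{\theta I+\Omega}{w^T}$ with $\Omega$ skew-symmetric, and $N=\binom{N_0}{0}$ with $N_0$ symmetric and traceless. Differentiating twice the condition that $X^TX$ is a scalar matrix gives
\[
S_{X,N}(V)=-r^{-1}\langle N_0,V^TV\rangle,\qquad V^TV=\theta^2I+\Omega^T\Omega+ww^T. \tag{2.1}
\]
The sum of $V^TV$ over an orthonormal tangent basis is a scalar matrix, so the trace vanishes. Taking $\theta=0$ and $\Omega=0$ gives $\|S_{X,N}\|\ge\|N_0\|/r\ge|N|/|X|$. The lines of $\cC_{\rm Im}$ through $0$ span $\R^{4\times3}$, which proves (2).

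For (4), let $W=\sum_{i\le3}\sigma_iu_iv_i^T$ with $\sigma_1\ge\sigma_2\ge\sigma_3\ge0$, and complete the basis by $u_4$. Put $a=(\sigma_1+\sigma_3)/2$ and $b=(\sigma_1-\sigma_3)/2$. Since $a-b\le\sigma_2\le a+b$, there are unit vectors $w,w'\in\operatorname{span}(u_2,u_4)$ with $aw+bw'=\sigma_2u_2$. Then
\[
W=a(u_1v_1^T+wv_2^T+u_3v_3^T)+b(u_1v_1^T+w'v_2^T-u_3v_3^T).\qquad\Box
\]

\subsection{QVMNNs with Bilateral Coefficients}

The bilateral model of \cite{ZYKL} is
\begin{align*}
\frac{d}{dt}\bm x_p(t)={}&-d_p\bm x_p(t)+\sum_q\grave{\bm a}_{pq}\bm f(\bm x_q(t))\acute{\bm a}_{pq}+\sum_q\grave{\bm b}_{pq}\bm g(\bm x_q(t-\tau(t)))\acute{\bm b}_{pq}\\
&+\sum_q\grave{\bm c}_{pq}\Big(\int_{t-\varpi}^t\bm h(\bm x_q(u))\,du\Big)\acute{\bm c}_{pq}+\bm I_p,\qquad p=1,\dots,n. \tag{2.2}
\end{align*}
The numbers $d_p>0$ and $\varpi>0$ and the bounded continuous delay $\tau(t)\ge0$ are given. Let $k\in\{1,2,3\}$ be the number of the three sums that are present. In a memristive network, each coefficient in the $p$-th equation takes one value when $|\bm x_p(t)|\le r_p$ and another when $|\bm x_p(t)|>r_p$. We then put $s=2$. For constant coefficients we put $s=1$. The network is unilateral if all right coefficients equal $1$.

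Let $U=\HH$ (full quaternion patterns) or $U=\ImH$ (color patterns), and $e=\dim U$.

\head{Assumption (A1).} The sums in (2.2) run over $q\ne p$. The function $\bm f:\HH\to\HH$ is bounded and locally Lipschitz, and $\bm g,\bm h$ are nonzero real multiples of $\bm f$.

\head{Assumption (A2).} The entries $\bm\xi_q^\mu$ of the patterns $\bm\xi^1,\dots,\bm\xi^P\in U^n$ are independent copies of a random variable $\bm\xi$ with a density on $U$. The activation $\bm f(\bm\xi)$ lies in $U$, has mean zero, and has covariance $\sigma^2I_e$ for some $\sigma>0$.

\vspace{1ex}
Self-connections are excluded because they store patterns trivially wherever $\bm f$ is linear. The activations are proportional in all the examples of \cite{ZYKL}. The variable $\bm f(\bm\xi)$ may be discrete, and its components may be dependent.

\head{Definition 2.2.} The patterns are \emph{storable} if the coefficients, the inputs $\bm I_p$ and the thresholds $r_p$ can be chosen so that every $\bm\xi^\mu$ is an equilibrium of (2.2).

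\vspace{1ex}
Under (A1), this means that
\[
d_p\bm\xi_p^\mu=\sum_{q\ne p}W_{pq}\,\bm f(\bm\xi_q^\mu)+\bm I_p\quad\text{for all }p,\mu,\qquad W_{pq}\in\cC_k. \tag{2.3}
\]
When $s=2$, one family $(W_{pq})_q$ serves the patterns with $|\bm\xi_p^\mu|\le r_p$, and a second family serves the others.

\subsection{The Storage Equations of One Neuron}

In this subsection and in Theorems 3.1 and 3.2, the vectors $z_q^\mu\in\R^e$, $q\le n$, $\mu\le P$, are independent copies of a bounded vector with mean zero and identity covariance. Let $Z_q=(z_q^1,\dots,z_q^P)\in\R^{e\times P}$, and define
\[
\cA X=n^{-1/2}\sum_{q=1}^nX_qZ_q\in\R^{4\times P},\qquad X=(X_q)\in(\R^{4\times e})^n.
\]
Our aim is to solve $\cA X=T$ with $X\in\cC^n$. The following known estimates will be used.

\head{Lemma 2.2.} (1) \cite{Ta,Le}. Let $\varphi$ be convex and $1$-Lipschitz on a product of Euclidean balls of radius $b$, and evaluate it at independent random points of these balls. Then $\Pr(|\varphi-\EE\varphi|>u)\le C\exp(-cu^2/b^2)$, with absolute constants.

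(2) \cite[Theorem 5.39]{Ve}. If an $n_1\times n_2$ matrix $Y$ has independent isotropic sub-Gaussian rows, then with probability at least $1-2\exp(-cu^2)$, all unit vectors $y$ satisfy $\big||Yy|-\sqrt{n_1}\big|\le C\sqrt{n_2}+u$. The constants depend only on the sub-Gaussian norm of the rows.

(3) \cite{Ge}. If $v,v'$ are jointly Gaussian standard vectors with cross-covariance $\Sigma$, then $|\operatorname{Cov}(\varphi(v),\psi(v'))|\le\|\Sigma\|(\operatorname{Var}\varphi(v)\operatorname{Var}\psi(v'))^{1/2}$. (For vectors, diagonalize $\Sigma$ by two rotations or reflections and expand in Hermite polynomials.)

\head{Lemma 2.3.} Let $e\ge1$, fix $0<\alpha<e$, and let $P\le\alpha n$. There is $\delta_0>0$ such that w.o.p.\ $\|\cA\|\le C$ and
\[
\sum_{q\in\mathcal S}|Z_qy|^2\ge cn|y|^2\quad\text{for all }y\in\R^P\text{ and all }\mathcal S\text{ with }\#\mathcal S\ge(1-\delta_0)n.
\]

\head{Proof.} For each $i\le e$, the $i$-th rows of the $Z_q$ form a matrix with independent entries. Lemma 2.2(2) therefore bounds $\|\cA\|$.

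Choose $\gamma>0$ with $e(1-3\gamma)\ge\alpha+\gamma$. Fix $\mathcal S$ with $\#\mathcal S\ge(1-\gamma)n$ and set aside $\lceil\gamma n\rceil$ of its indices. Let $Y_2$ consist of the first rows of the blocks set aside, and let $Y_1$ be the stack of the other blocks in $\mathcal S$.

Given the other columns of $Y_1$, the distance $\ell_\mu$ from column $\mu$ to their span is a convex $1$-Lipschitz function with mean square at least $\gamma n$. By Lemma 2.2(1), w.o.p.\ $\ell_\mu^2\ge\gamma n/2$ for all $\mu$. The negative second moment identity \cite{TV} gives
\[
\tr(Y_1^TY_1)^{-1}=\sum_\mu\ell_\mu^{-2}\le2\alpha/\gamma.
\]
Hence the eigenvectors of $Y_1^TY_1$ with eigenvalue below $\theta n$ span a space $\mathcal F$ of dimension at most $2\alpha\theta n/\gamma$. This space is independent of $Y_2$. For a small fixed $\theta$, Lemma 2.2(2) gives w.o.p.\ $|Y_2y|\ge\frac12\sqrt{\gamma n}|y|$ on $\mathcal F$, and $\|Y_2\|\le C\sqrt n$. Writing $y=y'+y''$ with $y'\in\mathcal F$ and $y''\perp\mathcal F$, we obtain
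\[
|Y_1y|\ge\sqrt{\theta n}\,|y''|,\qquad |Y_2y|\ge\tfrac12\sqrt{\gamma n}\,|y'|-C\sqrt n\,|y''|.
\]
This proves the bound for the fixed set $\mathcal S$, with failure probability $\exp(-cn)$ uniformly in $\mathcal S$. For small $\delta_0\le\gamma$, there are at most $\exp(cn/2)$ sets to consider. \hfill$\Box$

\vspace{1ex}
Call $E=(E_{qi})_{q\le n,\,i\le m}$, with $E_{qi}\in\R^{4\times e}$, a \emph{$\beta$-frame} if every map $E_q:v\mapsto\sum_iv_iE_{qi}$ has norm at most $1$ and
\[
B_E:=\frac1n\sum_{q,i}E_{qi}E_{qi}^T\succeq\beta I .
\]
Let $J_E:\R^{mn}\to\R^{4\times P}$ be given by $J_Ev=\cA(E_qv_q)_q$. The next lemma is uniform in $E$, so the frame may depend on the data.

\head{Lemma 2.4.} Fix $0<\alpha<\beta$ and $\eta>0$. Put $\rho=1-\alpha/\beta$, and let $P\le\alpha n$. Then w.o.p., for every $\beta$-frame $E$, there is a positive semidefinite $K\in\R^{mn\times mn}$, depending measurably on $E$, whose $m\times m$ diagonal blocks $K_{qq}$ satisfy
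\[
\sum_q\|K_{qq}-I\|\le\eta n,\qquad\text{and such that}\qquad J_EK=0,\quad\|K\|\le1/\rho .
\]

\head{Proof.} Put $a=P/n$, $t=\rho\eta/8$, $J=J_E$ and $\Gamma_0=(tI+B_E)^{-1}$. Consider the order-preserving linear maps
\[
\cE_q(\Gamma)=\big(\langle E_{qi},\Gamma E_{qj}\rangle\big)_{ij},\qquad \cE_q^*(M)=\sum_{i,j}M_{ij}E_{qi}E_{qj}^T .
\]
Let $D$ be block diagonal with blocks $D_q=I-a\cE_q(\Gamma_0)$. Then $\rho I\preceq D\preceq I$. Define
\[
G=(D+t^{-1}J^TJ)^{-1},\qquad Q=(tI+JD^{-1}J^T)^{-1},\qquad\Gamma=\frac1P\sum_\mu Q_{\mu\mu},
\]
where the $Q_{\mu\mu}$ are the $4\times4$ diagonal blocks of $Q$.

\emph{Step 1: a fixed frame.} Let $J_q$ be the columns of $J$ belonging to $q$, and $J^\mu$ the rows belonging to $\mu$. Let $Q^{(q)}$ and $G^{(\mu)}$ be defined with these columns, respectively rows, removed. Schur's formula for the matrix $\left(\begin{smallmatrix}D&J^T\\J&-tI\end{smallmatrix}\right)$ gives
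\[
G_{qq}=(D_q+J_q^TQ^{(q)}J_q)^{-1},\qquad Q_{\mu\mu}=(tI+J^\mu G^{(\mu)}J^{\mu T})^{-1}.
\]
The matrix $Q^{(q)}$ is independent of $J_q$, the matrix $G^{(\mu)}$ is independent of $J^\mu$, and both have bounded norm. Each entry of the two quadratic expressions is $1/n$ times a quadratic form in independent bounded centered vectors, whose matrix has squared Frobenius norm $O(n)$. Its conditional variance is therefore $O(1/n)$. By isotropy, the conditional means are
\[
\cE_q\Big(\frac1n\sum_\mu Q^{(q)}_{\mu\mu}\Big)\qquad\text{and}\qquad\frac1n\sum_q\cE_q^*(G^{(\mu)}_{qq}).
\]
The differences $Q-Q^{(q)}$ and $G-G^{(\mu)}$ have bounded rank and norm, so dropping the superscripts changes these means by $O(1/n)$. Inversion is Lipschitz on matrices bounded below by $\rho I$ or $tI$. Consequently, uniformly in $E$,
\[
\EE\|G_{qq}-(D_q+a\cE_q(\Gamma))^{-1}\|\le\frac C{\sqrt n},\qquad\EE\|\Gamma-F(\Gamma)\|\le\frac C{\sqrt n}, \tag{2.4}
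\]
where
\[
F(\Gamma)=\Big(tI+\frac1n\sum_q\cE_q^*\big((D_q+a\cE_q(\Gamma))^{-1}\big)\Big)^{-1}.
\]

Let $\omega$ be the largest eigenvalue of $\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}$, and put $\omega'=\omega-\rho(\omega-1)$. If $\omega\ge1$, then $\omega'\ge1$ and
\[
D_q+a\cE_q(\Gamma)\preceq D_q+\omega(I-D_q)\preceq\omega'I .
\]
Hence $F(\Gamma)\preceq(tI+B_E/\omega')^{-1}\preceq\omega'\Gamma_0$. Since $B_E\preceq mI$, it follows that
\[
\rho|\omega-1|\le(t+m)\|\Gamma-F(\Gamma)\|.
\]
If $\omega$ is instead the smallest eigenvalue and $\omega\le1$, the comparisons with $\omega'$ reverse and give the same bound. Thus $\EE\|\Gamma-\Gamma_0\|\le C/\sqrt n$. As $D_q+a\cE_q(\Gamma_0)=I$, (2.4) yields
\[
\EE\|G_{qq}-I\|\le C/\sqrt n. \tag{2.5}
\]

\emph{Step 2: all frames.} Fix also a block diagonal $M$ with $\|M\|\le1$, and regard $\varphi=\tr M(G-I)$ as a function of $z=(z_q^\mu)$. Write
\[
G=D^{-1/2}YD^{-1/2},\qquad Y=(I+H^TH)^{-1},\qquad H=t^{-1/2}JD^{-1/2}.
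\]
The matrix $H$ is linear in $z$, and an increment $\dot z$ produces an increment with $|\dot H|\le C|\dot z|/\sqrt n$. With $\Lambda=\dot H^TH+H^T\dot H$, the derivatives of $Y$ in this direction are
\[
\dot Y=-Y\Lambda Y,\qquad\ddot Y=2Y\Lambda Y\Lambda Y-2Y\dot H^T\dot HY.
\]
The matrices $Y$, $HY$ and $HYH^T$ have norm at most $1$. Therefore
\[
|\dot\varphi|\le C\sqrt n\,|\dot H|\le C|\dot z|,\qquad|\ddot\varphi|\le C|\dot H|^2\le C|\dot z|^2/n .
\]
So $\varphi$ is the difference of the convex functions $\varphi+C|z|^2/n$ and $C|z|^2/n$. Both have bounded Lipschitz constants on the product of balls containing the data, where $|z|\le Cn$. Lemma 2.2(1) and (2.5) give
\[
\Pr(|\varphi|>n^{3/4})\le C\exp(-cn^{3/2}).
\]
The pairs $(E,M)$ form a bounded set in a space of dimension $O(n)$. By the resolvent identity and the deterministic bound $\|J\|\le C\sqrt n$, the function $\varphi$ is $n^C$-Lipschitz in $(E,M)$. A union bound over a net of $\exp(Cn\log n)$ pairs shows that w.o.p.
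\[
|\tr M(G-I)|\le2n^{3/4}\quad\text{for all }(E,M). \tag{2.6}
\]
In particular $\sum_q\|G_{qq}-I\|\le2n^{3/4}$.

\emph{Step 3: the exact kernel.} Let $\Pi$ be the orthogonal projection onto $\ker H$, and put $K=D^{-1/2}\Pi D^{-1/2}$. Then $JK=0$, $\|K\|\le1/\rho$ and $K\preceq G$. Moreover $\tr DK=\tr\Pi\ge mn-4P$, and
\[
\tr D=mn-P\tr(\Gamma_0B_E)=mn-4P+Pt\tr\Gamma_0\le mn-4P+4tn .
\]
By (2.6) with $M=D$,
\[
\rho\sum_q\|G_{qq}-K_{qq}\|\le\tr D(G-K)\le4tn+2n^{3/4}.
\]
Since $4t/\rho=\eta/2$, the lemma follows for large $n$. \hfill$\Box$

\vspace{1ex}
For $T\in\R^{4\times P}$, $\lambda>0$ and $L\in(\R^{4\times e})^n$, define
\[
\Phi(X)=\tfrac12|\cA X-T|^2+\tfrac\lambda2|X-L|^2 .
\]
With $R=\cA X-T$, its gradient in the block $X_q$ is
\[
N_q=n^{-1/2}RZ_q^T+\lambda(X_q-L_q). \tag{2.7}
\]

\head{Definition 2.3.} A point $X\in\cC^n$ is \emph{stationary} if $N_q$ is normal to $\cC^\circ$ at each regular $X_q$, and $N_q=0$ at each singular $X_q$. It is a \emph{second-order point} if, in addition, all $X_q$ are regular and
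\[
|\cA V|^2+\lambda|V|^2+\sum_qS_{X_q,N_q}(V_q)\ge0\quad\text{whenever }V_q\in T_{X_q}\text{ for all }q. \tag{2.8}
\]

\head{Lemma 2.5.} Fix the data, $T$ and $\lambda$. For almost every $L$, all blocks of all stationary points are regular. Call such an $L$ \emph{generic}. For generic $L$, every local minimizer of $\Phi$ on $\cC^n$ is a second-order point.

\head{Proof.} By (2.7), $L$ is an affine function of $(X_q,N_q)_q$. At a regular block, the pair $(X_q,N_q)$ lies in the normal bundle of $\cC^\circ$, which has dimension $4e$. At a singular block it lies in one of finitely many manifolds of dimension less than $4e$. The exceptional $L$ thus lie in the images of finitely many manifolds of dimension less than $4en$, which form a null set. Local minimizers are stationary by Lemma 2.1(2), and (2.8) is the second derivative test along curves. \hfill$\Box$

\head{Lemma 2.6.} Fix $0<\alpha<\beta\le m/4$, and let $P\le\alpha n$. There is a constant $C_0$ such that the following holds w.o.p., simultaneously for all $T$, $\lambda$ and $L$. Every second-order point $X$ with $\frac1n\sum_qB(X_q)\succeq\beta I$ satisfies
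\[
|\cA X-T|\le C_0\lambda(|X|+|L|).
\]

\head{Proof.} For all four cones $m/4<e$, so Lemma 2.3 applies. Choose $\delta>0$ with $2\delta\le\delta_0$ and $4m\delta\le\beta-\alpha$. We work on the event of Lemma 2.3 and on that of Lemma 2.4 for $\frac{\alpha+\beta}2$-frames, with $\eta=\delta/(2m^2)$.

Write $S_q=S_{X_q,N_q}$, and let $-\theta_q$ be its smallest eigenvalue. Since $S_q$ is traceless, $\theta_q\ge0$ and $\|S_q\|\le m\theta_q$. Let $\mathcal T$ consist of $\lceil\delta n\rceil$ indices with the largest $\theta_q$, and put $\theta=\min_{q\in\mathcal T}\theta_q$.

For $q\notin\mathcal T$, let $(E_{qi})_i$ be an orthonormal basis of $T_{X_q}$. For $q\in\mathcal T$, let $E_{q1}$ be a unit eigenvector of $S_q$ for $-\theta_q$, and let the other $E_{qi}$ be zero. Then $B_E\succeq(\beta-2m\delta)I\succeq\frac{\alpha+\beta}2I$. Let $v$ be a centered Gaussian vector with the covariance $K$ of Lemma 2.4, and put $V_q=E_qv_q$. Then $\cA V=0$ and $\EE|V|^2\le\tr K\le2mn$. Furthermore,
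\begin{align*}
\EE S_q(V_q)&=\tr S_q(K_{qq}-I)\le m^2\theta\,\|K_{qq}-I\|&&(q\notin\mathcal T),\\
\EE S_q(V_q)&=-\theta_q(K_{qq})_{11}\le-\theta+\theta\,\|K_{qq}-I\|&&(q\in\mathcal T).
\end{align*}
Taking the expectation of (2.8) gives
\[
0\le2mn\lambda-\theta\delta n+m^2\theta\eta n,\qquad\text{that is,}\qquad\theta\le4m\lambda/\delta .
\]
By Lemma 2.1(1), $|N_q|\le8m^2\lambda|X_q|/\delta$ for $q\notin\mathcal T$. Lemma 2.3, applied to the rows of $R$, and (2.7) now give
\[
c|R|^2\le\frac1n\sum_{q\notin\mathcal T}|RZ_q^T|^2\le C\lambda^2(|X|+|L|)^2.\qquad\Box
\]

\section{Main results}

We first solve the equations of one neuron, for full quaternion inputs and then for color inputs. The capacity of (2.2) follows from these two results.

For $\cC_k$, write $X_q=\Psi(\grave A_q\acute A_q^T)$, where the columns of $\grave A_q,\acute A_q\in\R^{4\times k}$ are the left and right coefficients.

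\head{Theorem 3.1.} Let $e=4$ and $k\in\{1,2,3\}$. Fix $0<\alpha<k(8-k)/4$, and let $P\le\alpha n$. For data as in Section 2.3, the following statements hold w.o.p., simultaneously for all $T\in\R^{4\times P}$.

(1) There is $X\in\cC_k^n$ with $\cA X=T$ and $|X|\le C|T|$.

(2) Every local minimizer of $|\cA X-T|^2$ on $\cC_k^n$ satisfies $\cA X=T$.

(3) For every $\lambda>0$, almost every $L$ and almost every initial value, the gradient flow of $\Phi$ in the coefficients $(\grave A_q,\acute A_q)_q$ converges, and its limit satisfies $|\cA X-T|\le C\lambda(|T|+|L|)$.

The constant $C$ does not depend on $T$, $\lambda$ or $L$.

\head{Proof.} By Lemma 2.1(3), Lemma 2.6 with $\beta=m/4$ applies to every second-order point $X$. Since $X_q\in T_{X_q}$, we have $\sum_q\langle N_q,X_q\rangle=0$. This gives
\[
\lambda|X|^2=\lambda\langle L,X\rangle-|R|^2-\langle R,T\rangle\le\lambda|L||X|+C_0\lambda(|X|+|L|)|T| .
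\]
Hence every second-order point satisfies
\[
|X|\le C(|T|+|L|),\qquad|\cA X-T|\le C\lambda(|T|+|L|). \tag{3.1}
\]

(1) The coercive function $\Phi$ has a minimizer on the closed set $\cC_k^n$. For generic $L$ it satisfies (3.1). Let $\lambda\to0$ and $L\to0$ along generic choices, and pass to a convergent subsequence of minimizers.

(2) Suppose that $X^0$ minimizes $|\cA X-T|$ among the points of $\cC_k^n$ with $|X-X^0|\le\varrho$. Fix $\lambda$, choose a generic $L$ with $|L-X^0|<\varrho/2$, and let $X$ minimize $\Phi$ on the same set. From $\Phi(X)\le\Phi(X^0)$ and $|\cA X-T|\ge|\cA X^0-T|$ we get $|X-L|\le|X^0-L|$. So $|X-X^0|<\varrho$, and $X$ is a local minimizer of $\Phi$ on $\cC_k^n$. By Lemma 2.5 and (3.1),
\[
|\cA X^0-T|\le|\cA X-T|\le C\lambda(|T|+|X^0|+\varrho).
\]
Now let $\lambda\to0$.

(3) Let $L$ be generic. Along the flow $\Phi$ decreases, so the products $\grave A_q\acute A_q^T$ stay bounded. Differentiation shows that $\Theta_q=\grave A_q^T\grave A_q-\acute A_q^T\acute A_q$ is constant, a known property of factorized flows \cite{DHL}. The identity
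\[
|\grave A_q^T\grave A_q|^2=|\grave A_q\acute A_q^T|^2+\langle\grave A_q^T\grave A_q,\Theta_q\rangle
\]
then bounds $\grave A_q$, and hence $\acute A_q$. A bounded gradient trajectory of a polynomial converges to a critical point \cite{Lo}. For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set \cite{LPP}. Applied to the time-one map of the flow, this shows that for almost every initial value the Hessian at the limit is positive semidefinite.

Such a limit is stationary. At a regular block the parametrization is a submersion onto $\cC_k^\circ$, so $N_q$ is normal. At a singular block one factor has a kernel, say $\acute A_qw=0$ with $|w|=1$. Vary $(\grave A_q,\acute A_q)$ in the direction $(\omega uw^T,\omega^{-1}vw^T)$, where $u,v\in\R^4$. The first variation of $X_q$ is $O(1/\omega)$, and the second is $2\Psi(uv^T)$. Letting $\omega\to\infty$ gives $\langle N_q,\Psi(uv^T)\rangle\ge0$ for all $u,v$, so $N_q=0$.

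By Lemma 2.5 all blocks of the limit are regular. The submersion then transfers the Hessian condition to (2.8), and (3.1) applies. \hfill$\Box$

\vspace{2ex}
For color inputs, $B(X)$ has eigenvalues $\frac43,\frac43,\frac43,3$, so the matrix condition of Lemma 2.6 is no longer automatic near the load $7/4$. We therefore construct an approximate solution whose blocks point in all directions, and correct it locally.

\head{Theorem 3.2.} Let $e=3$, fix $0<\alpha<7/4$, and let $P\le\alpha n$. For data as in Section 2.3, w.o.p.\ every $T\in\R^{4\times P}$ equals $\cA X$ for some $X\in\cC_{\rm Im}^n$ with $|X|\le C|T|$.

\head{Proof.} The group $SO(4)$ acts transitively, by left multiplication, on the elements of $\cC_{\rm Im}$ of any given norm. Let $\gamma$ be the invariant probability measure under which $|X|$ is distributed as the norm of a standard Gaussian vector in $\R^7$.

Put $b(X)=\min\{1,|X|/\varrho\}B(X)$ and $b(0)=0$. This function is bounded and Lipschitz on $\cC_{\rm Im}$, and $b\preceq B$. By invariance $\int b\,d\gamma=\beta'I$, and $\beta'\to7/4$ as $\varrho\to0$. Fix $\varrho$ with $\beta'>\alpha$, and put $\beta=(\alpha+\beta')/2$. Call $X\in\cC_{\rm Im}^n$ \emph{balanced} if
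\[
\frac1n\sum_qb(X_q)\succeq\frac{\beta+\beta'}2I .
\]
Since $b$ is Lipschitz, there is $\varepsilon_0\in(0,1)$ such that every point with regular blocks within distance $\varepsilon_0\sqrt n$ of a balanced point satisfies the matrix condition of Lemma 2.6.

In Steps 1 and 2 we prove that, for each fixed $\varepsilon>0$, w.o.p.\ there is a balanced $X^*$ with
\[
|X^*|\le6\sqrt n,\qquad|\cA X^*|\le\varepsilon\sqrt n. \tag{3.2}
\]

\emph{Step 1: a walk on one cone.} For $X\ne0$ and a standard Gaussian vector $V$ of $T_X$, the matrix $Y=X+V$ has rank three almost surely. Put
\[
\mathcal R(X,V)=\frac{|Y|}{\sqrt3}\,Y(Y^TY)^{-1/2}\in\cC_{\rm Im},\qquad\Delta=\mathcal R(X,V)-X-V .
\]
At $X=\binom{I_3}0$ one has $Y^TY=\frac13|Y|^2I+M$, where $M$ is the traceless part of $V^TV$. Hence $|\Delta|\le C|V|^2$ and $|\Delta+\frac12XM|\le C|V|^3$ for small $V$. These bounds extend to all $V$ because $|\Delta|\le2|Y|$. By (2.1), $\EE M=0$. Rotating and scaling, we obtain for every $X\ne0$
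\[
\EE|\Delta|^2\le C|X|^{-2},\qquad|\EE\Delta|\le C|X|^{-2}. \tag{3.3}
\]
The Markov kernel $\mathsf P$ of the step $X\mapsto\mathcal R(X,V)$ commutes with $SO(4)$. Also $|\mathcal R(X,V)|=|X+V|$, where $X$ and $V$ lie in the seven-dimensional space $T_X$. So if $X/\sqrt j$ has law $\gamma$, then $\mathcal R(X,V)/\sqrt{j+1}$ has law $\gamma$.

\emph{Step 2: coupling $n$ walks.} An integer $u\ge2$ and a number $\eta\le1/4$ will be chosen below, and the constants $C$ do not depend on them. Fix data for which Lemmas 2.3 and 2.4 hold with these $\beta$ and $\eta$. Probabilities in this step refer only to the walks.

Put $j_0=u^2$ and $j_1=u^3$. Start from independent blocks $X_q^{j_0}$ such that $X_q^{j_0}/\sqrt{j_0}$ has law $\gamma$. For $j_0\le j<j_1$, choose orthonormal tangent bases $E_q$ at the points $X_q^j$ measurably, and set
\[
V_q^j=E_qv'_q,\qquad X_q^{j+1}=\mathcal R(X_q^j,V_q^j)=X_q^j+V_q^j+\Delta_q^j ,
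\]
where $v'$ is defined as follows. If $X^j/\sqrt j$ is not balanced, $v'$ is a standard Gaussian vector. Otherwise $E$ is a $\beta$-frame, and we draw a centered Gaussian $v$ with the covariance $K$ of Lemma 2.4. We put $v'_q=K_{qq}^{-1/2}v_q$ if $\|K_{qq}-I\|\le\sqrt\eta$. For the remaining indices, of which there are at most $\sqrt\eta\,n$, we take new independent standard Gaussian vectors.

Given the past, $v'$ is Gaussian, each $v'_q$ is standard, and the covariance $K'$ of $v'$ has norm at most $2/\rho$. Each block therefore follows the kernel $\mathsf P$, and $X_q^j/\sqrt j$ has law $\gamma$. In the balanced case $J_Ev=0$ and $\EE|v'-v|^2\le C\sqrt\eta\,n$, so that, given the past,
\[
\EE|\cA V^j|^2\le C\sqrt\eta\,n. \tag{3.4}
\]

Fix $j$, and let $\varphi$ be an entry of $b(\cdot/\sqrt j)$. The averages $\frac1n\sum_q(\mathsf P^{j-i}\varphi)(X_q^i)$, $j_0\le i\le j$, form a martingale whose initial variance is $O(1/n)$. By Lemma 2.2(3), each increment has conditional variance at most
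\[
Cn^{-2}\sum_{q,q'}\|K'_{qq'}\|\le Cn^{-1}|K'|\le Cn^{-1/2}.
\]
By Chebyshev's inequality, the event $\mathcal G$ that all $X^j/\sqrt j$, $j_0\le j\le j_1$, are balanced has probability $1-o(1)$, uniformly in the data.

In dimension seven, $\EE|X_q^j|^{-2}\le C/j_0$ and $\EE|X_q^j|^{-4}\le C/j_0^2$. Split $\Delta_q^j$ into its conditional mean and a martingale difference. Then (3.3) gives
\[
\Big(\EE\Big|\sum_j\Delta_q^j\Big|^2\Big)^{1/2}\le C\frac{j_1}{j_0}+C\sqrt{\frac{j_1}{j_0}}\le Cu .
\]
Put $X^*=X^{j_1}/\sqrt{j_1}$. Since $X^{j_1}=X^{j_0}+\sum_jV^j+\sum_j\Delta^j$ and $\|\cA\|\le C$, (3.4) yields
\[
\big(\EE[1_{\mathcal G}|\cA X^*|^2]\big)^{1/2}\le C\big(u^{-1/2}+u^{3/2}\eta^{1/4}\big)\sqrt n .
\]
Choose $u$ large and then $\eta$ small, so that the right side is at most $\varepsilon\sqrt n/2$. Also $\EE|X^*|^2=7n$. By Markov's inequality, $X^*$ is balanced and satisfies (3.2) with probability at least $1-\frac14-\frac7{36}-o(1)>0$.

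\emph{Step 3: an exact solution.} Let $C_0$ be the constant of Lemma 2.6. Put $\epsilon_i=2^{1-i}\varepsilon$, and choose $\varepsilon$ so small that $\sum_{i\ge0}2\sqrt{32C_0\epsilon_i}\le\varepsilon_0$. Let $|T|\le\varepsilon\sqrt n$. Starting from $X^{(0)}=X^*$, we construct points of $\cC_{\rm Im}^n$ with
\[
|\cA X^{(i)}-T|\le\epsilon_i\sqrt n,\qquad|X^{(i+1)}-X^{(i)}|\le2\sqrt{32C_0\epsilon_in}. \tag{3.5}
\]
Given $X^{(i)}$, put $\lambda=\epsilon_i/(32C_0)$, take a generic $L$ near $X^{(i)}$, and let $X^{(i+1)}$ minimize $\Phi$. Comparison with $X^{(i)}$ gives
\[
|X^{(i+1)}-L|^2\le\epsilon_i^2n/\lambda+|X^{(i)}-L|^2 .
\]
This implies the second bound in (3.5) if $L$ is near enough. Thus $X^{(i+1)}$ is within $\varepsilon_0\sqrt n$ of $X^*$, and we may assume $|X^{(i+1)}|+|L|\le16\sqrt n$. Lemmas 2.5 and 2.6 give $|\cA X^{(i+1)}-T|\le16C_0\lambda\sqrt n=\epsilon_{i+1}\sqrt n$.

The sequence converges to a solution of $\cA X=T$ with $|X|\le7\sqrt n$. Scaling gives the result for all $T$, with $C=7/\varepsilon$. \hfill$\Box$

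\head{Theorem 3.3.} Suppose that (A1) and (A2) hold, and put
\[
\kappa=s\min\Big\{\frac{k(8-k)}4,\ e\Big\}.
\]
For every fixed $\varepsilon>0$ the following statements hold.

(1) If $P\le(\kappa-\varepsilon)n$, then w.o.p.\ the patterns are storable in (2.2).

(2) If $P\ge(\kappa+\varepsilon)n$, then w.o.p.\ they are not storable.

For unilateral networks, (2) holds with $\kappa=s$, whatever the value of $k$.

\head{Proof.} We may assume $\varepsilon<1/4$. Put $z_q^\mu=\bm f(\bm\xi_q^\mu)/\sigma$.

(1) Take $\bm I_p=0$. If $s=2$, let every $r_p$ be a median $r$ of $|\bm\xi|$. Fix $p$. The patterns fall into $s$ classes, according to the memristor state at neuron $p$. By Hoeffding's inequality, w.o.p.\ each class has at most $(\kappa-\varepsilon/2)n/s$ members. Condition on $(\bm\xi_p^\mu)_\mu$. The vectors $z_q^\mu$, $q\ne p$, are still distributed as in Section 2.3. For each class, (2.3) is an equation $\cA X=T$ with $n-1$ blocks $X_q=\sigma\sqrt{n-1}\,W_{pq}|_U$.

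If $U=\HH$, Theorem 3.1 solves this equation. If $U=\ImH$ and $k=1$, Theorem 3.2 solves it. If $U=\ImH$ and $k\ge2$, the blocks are arbitrary $4\times3$ matrices by Lemma 2.1(4), and $\cA$ is onto by Lemma 2.3. A union bound over the neurons and classes proves (1).

(2) Put $P_0=\lceil(\kappa+\varepsilon/2)n/s\rceil$. If the patterns are stored, then at neuron $1$ a single family $(W_q)$ serves either the $P_0$ patterns with the smallest $|\bm\xi_1^\mu|$ or the $P_0$ patterns with the largest. Fix a set $\Lambda$ of $P_0$ indices and condition on the entries with $q\ne1$. Consider the semialgebraic set
\[
\mathcal V_\Lambda=\Big\{\Big(\sum_{q\ne1}W_qz_q^\mu+\bm I\Big)_{\mu\in\Lambda}:W_q\in\cC_k,\ \bm I\in\HH\Big\}\cap U^\Lambda .
\]
The target $(d_1\bm\xi_1^\mu)_{\mu\in\Lambda}$ has a density on $U^\Lambda$. It therefore misses $\mathcal V_\Lambda$ almost surely whenever $\dim\mathcal V_\Lambda<eP_0$. As there are finitely many $\Lambda$, it suffices to prove this inequality w.o.p.\ for the two extreme sets above.

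If $U=\HH$, then $\dim\mathcal V_\Lambda\le k(8-k)(n-1)+4<4P_0$.

If $U=\ImH$ and $k\ge2$, each of the three imaginary components lies in the span of $3(n-1)+1$ fixed vectors. So $\dim\mathcal V_\Lambda\le9n<3P_0$.

Let $U=\ImH$ and $k=1$. The two extreme sets depend only on $(\bm\xi_1^\mu)_\mu$, and $P_0\le2(n-1)$. By Lemma 2.3, for both sets the vectors $(z_q^\mu)_{q\ne1}$, $\mu\in\Lambda$, are w.o.p.\ linearly independent. The outputs must have zero real part. This confines $\operatorname{Re}\bm I$ and the first rows of the matrices $W_q|_U$ to a linear space of dimension $3(n-1)+1-P_0$. The elements of $\cC_{\rm Im}$ with a prescribed first row form a set of dimension at most $4$. Indeed, once a positive scale is chosen, the first row of the underlying rotation has at most two possible values, and the other rows range over a copy of $SO(3)$. Adding three dimensions for $\operatorname{Im}\bm I$, we obtain
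\[
\dim\mathcal V_\Lambda\le7(n-1)+4-P_0<3P_0 .
\]

In a unilateral network each $W_q$ is a left multiplication. It has four parameters, three of which are determined by the first row of its restriction to $\ImH$. The same counts give $\dim\mathcal V_\Lambda\le4n$ for $U=\HH$, and $\dim\mathcal V_\Lambda\le4n-P_0$ for $U=\ImH$. Both are less than $eP_0$ when $\kappa=s$. \hfill$\Box$

\head{Corollary 3.1.} Suppose in addition that, almost surely, $\bm f$ is constant on a neighborhood of $\bm\xi$ in $\HH$. Then in Theorem 3.3(1) all patterns can be stored as locally exponentially stable equilibria, whatever the size of the delays.

\head{Proof.} Almost surely no $|\bm\xi_p^\mu|$ equals $r$. So $\bm f$ and the memristor state are constant on a small ball around each $\bm\xi_p^\mu$. While the history stays in these balls, (2.2) reads $\frac d{dt}\bm x_p=-d_p(\bm x_p-\bm\xi_p^\mu)$. The balls are therefore invariant, and
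\[
|\bm x_p(t)-\bm\xi_p^\mu|=\exp(-d_pt)\,|\bm x_p(0)-\bm\xi_p^\mu|.\qquad\Box
\]

\head{Remark 3.1.} The gain in capacity does not require large weights. If $\bm\xi$ is bounded, the estimate $|X|\le C|T|$ gives $\sum_q\big|W_{pq}|_U\big|^2\le Cd_p^2$, which is the usual scaling of a Hopfield network. Theorem 3.3 also gives the delayed connections a role that they lack in the unilateral model. At an equilibrium, unilateral terms merge into a single left multiplication, whereas bilateral terms add up to a tensor of higher rank.

\section{Illustrative Examples}

The following three examples are analytical. Let $\operatorname{sat}(x)=\frac12(|x+1|-|x-1|)$, and let $\mathcal D$ be the uniform distribution on $[-3,-2]\cup[2,3]$.

\head{Example 1.} Let the four components of $\bm\xi$ be independent with law $\mathcal D$, and let $\bm f=\bm g=\bm h$ apply $\operatorname{sat}$ to each component. Then $\bm f(\bm\xi)$ is uniform on $\{\pm1\}^4$, and Theorem 3.3 and Corollary 3.1 apply. With one constant bilateral term per connection, $\lfloor1.74n\rfloor$ analog patterns can w.o.p.\ be stored as exponentially stable equilibria, while $\lceil1.76n\rceil$ cannot be stored at all. For the complete memristive model the corresponding loads are $7.49$ and $7.51$. Its unilateral version already fails at load $2.01$.

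\head{Example 2.} Keep these patterns, take $k=s=1$, and let
\[
\bm f(\bm x)=\operatorname{sat}(x_{(0)})+\epsilon\big(\operatorname{sat}(x_{(1)})\bm i+\operatorname{sat}(x_{(2)})\bm j+\operatorname{sat}(x_{(3)})\bm k\big).
\]
The covariance of $\bm f(\bm\xi)$ is nonsingular for $\epsilon>0$, and all assumptions except isotropy hold. We claim that for every $\alpha>1$ and every sufficiently small fixed $\epsilon$, w.o.p.\ $P=\lceil\alpha n\rceil$ patterns are not storable.

Let $Y\in\R^{n\times P}$ have the rows $(\operatorname{Re}\bm f(\bm\xi_q^\mu))_\mu$, $q\ne1$, and one row of ones. Multiplying its columns by independent signs preserves the singular values and produces a matrix of independent signs. Lemma 2.3, with $e=1$ and the roles of $n$ and $P$ exchanged, gives w.o.p.\ $|MY|\ge c\sqrt n|M|$ for all $M\in\R^{4\times n}$.

Suppose that the patterns are stored, and let $M$ have the columns $\grave{\bm a}_{1q}\acute{\bm a}_{1q}$ and $\bm I_1$. With $\Xi=(\bm\xi_1^\mu)_\mu$, equation (2.3) and Lemma 2.2(2) give
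\[
|d_1\Xi-MY|\le C\epsilon\sqrt n\,|M|\le C\epsilon|MY|.
\]
For small $\epsilon$, each row of $\Xi$ is then within $C\epsilon|\Xi|\le C\epsilon\sqrt n$ of the row space of $Y$. But $\Xi$ is independent of $Y$, and this distance has mean square at least $4(\alpha-1)n$. By Lemma 2.2(1) it exceeds $\sqrt{(\alpha-1)n}$ w.o.p., which is a contradiction for small $\epsilon$. Thus the value $7/4$ is not a consequence of parameter counting alone.

\head{Example 3.} Encode a color pixel as a pure quaternion whose three channels are independent and uniform on $[-1,1]$, and let $\bm f=\bm g=\bm h$ apply $\tanh$ to each component. Theorem 3.3 gives $7/4$ random images per neuron for one constant bilateral term, $3$ for two such terms, and $6$ when these are memristive. The count in the proof of Theorem 3.3(2) shows that arbitrary real linear connections would do no better than two terms. If the channels have law $\mathcal D$, and $\bm f$ applies $\operatorname{sat}$ to the imaginary components and discards the real one, the same capacities are reached with exponentially stable images.

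\section{Conclusions}

Under (A1) and (A2), the storage capacity of the bilateral QVMNN with mixed delays is $s\min\{k(8-k)/4,e\}$ patterns per neuron, against at most $s$ for unilateral coefficients. The proof rests on the vanishing mean curvature of the cones of bilateral maps. For full quaternion patterns the same property removes all spurious local minima below capacity. With saturated activations, the stored patterns are locally exponentially stable for arbitrary delays.

Some questions remain open. We have not bounded the running time of the learning flow, nor proved the landscape statement for color patterns with a single bilateral term. The stability result is local and does not measure tolerance to corrupted pixels. Natural images have correlated pixels and channels, and Example 2 shows that the capacity can depend on the covariance of the activations. Determining this dependence is a natural next step.

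\end{document}
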